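\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}

\title{Convergence and Strong Duality in Convex Bilevel Optimization:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giang-Tran, Ho-Nguyen, K{\i}l{\i}n\c{c}-Karzan and Shen proved that a convex bilevel problem has no duality gap precisely when the usual one-sided algorithmic guarantees force the objective values to converge to the optimal values. We give a simpler proof, whose only nontrivial step is one convex combination. It needs no separation theorem and does not distinguish finite gaps from infinite ones. The same step shows how the dual function determines the rate at which super-optimality vanishes.
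\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ be a convex set and $g:X\to\R$ a convex function, and start from the inner problem
\begin{equation}\label{eq:inner}
g^*:=\min_{x\in X} g(x).
\end{equation}
Ranking its minimizers by a second convex function $f:X\to\R$ gives the \emph{convex bilevel problem}
\begin{equation}\label{eq:bilevel}
f^*:=\min_{x\in X_g} f(x),\qquad X_g:=\argmin_{z\in X} g(z).
\end{equation}
Its \emph{value function formulation} is the convex program
\begin{equation}\label{eq:value}
\min_{x\in X}\{f(x):\ g(x)\le g^*\}.
\end{equation}
No point is strictly feasible for \eqref{eq:value}, so a Lagrange duality gap is possible.

Algorithms for \eqref{eq:bilevel} usually come with vanishing upper bounds on $f(x_t)-f^*$ and $g(x_t)-g^*$. Such bounds allow $f(x_t)$ to stay well below $f^*$. The main theorem of Giang-Tran, Ho-Nguyen, K{\i}l{\i}n\c{c}-Karzan and Shen \cite[Theorem~1]{GHKS} says that this can happen if and only if \eqref{eq:value} has a duality gap.

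\paragraph{Contributions.}
We give a short, self-contained proof of that theorem. The hard direction is to turn a duality gap into points that are almost feasible and yet beat $f^*$ by a fixed amount $\epsilon$. We take \emph{any} point whose Lagrangian value at the multiplier $\lambda$ is below $f^*-\epsilon$, and move it toward an optimal solution until the chord of $f$ reaches the level $f^*-\epsilon$. The constraint violation is then automatically at most $\epsilon/\lambda$. This is the whole argument, and it uses nothing beyond the definition of convexity. Section~\ref{sec:proof} contains the proof. Section~\ref{sec:rates}, which the proof does not need, records quantitative consequences.

\paragraph{Related work.}
We know of three earlier routes to the theorem.

The proof in \cite{GHKS} rests on a lemma with two separate constructions. If the dual value is finite, it takes increasingly accurate minimizers of the Lagrangian, and shows that they become feasible by comparison with an auxiliary multiplier. If the dual value is $-\infty$, it contracts points $z_t$ toward an optimal solution, with weights $1/(\sqrt t\max\{1,g(z_t)-g^*\})$. We borrow the idea of contracting from this second case. What we change is the weight, which we read off from $f$ instead of $g$. With this weight the contraction handles every gap, so the first construction and the case distinction both disappear. The easy direction of our proof is the same as theirs.

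The second route is classical perturbation duality \cite{Rockafellar}. The dual value is the biconjugate at $0$ of $p(u):=\inf\{f(x):x\in X,\ g(x)\le g^*+u\}$, and the theorem can be read as saying that the gap vanishes exactly when $p$ is lower semicontinuous at $0$. Estrin and Friedlander \cite[Theorem~5.1]{EF} give a closely related description of the dual value by almost feasible, super-optimal points. Here the work is done by the biconjugation theorem, which requires a separating hyperplane and attention to vertical hyperplanes and improper functions. Our proof uses none of these, because $g\ge g^*$ on all of $X$.

The third route is the duality theory of penalty functions \cite{RHY,Dolgopolik25}. Without convexity, the gap vanishes if and only if $p$ is lower semicontinuous at $0$ \emph{and} the penalty function is bounded below for some multiplier; see \cite[Theorem~2]{Dolgopolik25}. To obtain the theorem this way, one must prove that criterion and then use convexity to remove the boundedness condition. These two tasks correspond to the two cases in \cite{GHKS}.

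Thus the equivalence itself is known, and our contribution is the proof. Dual attainment, a stronger property, is linked to exact regularization by Friedlander and Tseng \cite{FT}. Song, Shi and Jiang \cite{SSJ} use a value function to obtain sharp regularization bounds for \eqref{eq:bilevel} under a H\"olderian error bound.

\paragraph{Notation and basic assumption.}
Infima, suprema and limits may be infinite. The following assumption is in force throughout.

\begin{assumption}\label{ass:basic}
The set $X$ is a convex subset of a real vector space, and $f,g:X\to\R$ are convex. Problem \eqref{eq:bilevel} has an optimal solution $x^*\in X$, so that $f(x^*)=f^*$ and $g(x^*)=g^*$.
\end{assumption}

This is implied by \cite[Assumption~1]{GHKS}, whose further requirements of closedness and finite dimension play no role here.

\section{Super-optimality and the duality gap}\label{sec:proof}

A point $x\in X$ is \emph{super-optimal} if $f(x)<f^*$. For a sequence $\{x_t\}_{t\ge1}\subset X$, the upper bounds mentioned in the introduction give
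\begin{equation}\label{eq:weak}
\limsup_{t\to\infty} f(x_t)\le f^*,\qquad \lim_{t\to\infty} g(x_t)=g^*.
\end{equation}
The desired conclusion, which also excludes persistent super-optimality, is
\begin{equation}\label{eq:strong}
\lim_{t\to\infty} f(x_t)=f^*,\qquad \lim_{t\to\infty} g(x_t)=g^*.
\end{equation}
The Lagrange dual of \eqref{eq:value} is
\begin{equation}\label{eq:dual}
d^*:=\sup_{\lambda\ge0}q(\lambda),\qquad q(\lambda):=\inf_{x\in X}\{f(x)+\lambda(g(x)-g^*)\}.
\end{equation}
Taking $x=x^*$ in the infimum shows that $d^*\le f^*$.

\begin{definition}
Problem \eqref{eq:bilevel} satisfies \emph{strong duality} if $d^*=f^*$. The supremum in \eqref{eq:dual} need not be attained.
\end{definition}

The following variant of \cite[Example~1]{GHKS} shows that a proof must cover both finite and infinite gaps.

\begin{example}
For $b\in(0,\infty]$, let $X=\{(u,v)\in\R^2:u\ge1,\ 0\le v\le b\}$, $f(u,v)=-v$ and $g(u,v)=v^2/u$. Then $f^*=g^*=0$. Letting $u\to\infty$ with $v$ fixed shows that $q(\lambda)=-b$ for every $\lambda\ge0$, so the gap is $b$. The sequence $x_t=(t,\min\{1,b\})$ satisfies \eqref{eq:weak} but not \eqref{eq:strong}.
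\end{example}

\begin{theorem}[{\cite[Theorem~1]{GHKS}}]\label{thm:main}
Under Assumption~\ref{ass:basic}, statements {\rm(i)} and {\rm(ii)} are equivalent.
\begin{enumerate}
\item[\rm(i)] Every sequence in $X$ with property \eqref{eq:weak} has property \eqref{eq:strong}.
\item[\rm(ii)] Problem \eqref{eq:bilevel} satisfies strong duality.
\end{enumerate}
\end{theorem}

Convexity enters only through the next lemma.

\begin{lemma}\label{lem:chord}
If $\lambda,\epsilon>0$ and $q(\lambda)<f^*-\epsilon$, then some $x\in X$ has $f(x)\le f^*-\epsilon$ and $g(x)\le g^*+\epsilon/\lambda$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chord}]
Subtract constants so that $f^*=g^*=0$; then $g\ge0$ on $X$. Since $q(\lambda)<-\epsilon$, there is $z\in X$ with
\[
-f(z)>\epsilon+\lambda g(z).
\]
In particular, $-f(z)$ exceeds both $\epsilon$ and $\lambda g(z)$. Put $\theta:=\epsilon/(-f(z))\in(0,1)$ and $x:=\theta z+(1-\theta)x^*\in X$. As $f(x^*)=g(x^*)=0$, convexity gives
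\[
f(x)\le\theta f(z)=-\epsilon,\qquad g(x)\le\theta g(z)=\epsilon\,\frac{g(z)}{-f(z)}\le\frac{\epsilon}{\lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $g(x_t)\to g^*$, then letting $t\to\infty$ in $f(x_t)\ge q(\lambda)-\lambda(g(x_t)-g^*)$ and taking the supremum over $\lambda\ge0$ gives
\begin{equation}\label{eq:liminf}
\liminf_{t\to\infty}f(x_t)\ge d^*.
\end{equation}
Hence (ii) implies (i).

If (ii) fails, choose $\epsilon>0$ with $d^*<f^*-\epsilon$. For each $t\ge1$, Lemma~\ref{lem:chord} with $\lambda=t$ gives $x_t\in X$ with $f(x_t)\le f^*-\epsilon$ and $g^*\le g(x_t)\le g^*+\epsilon/t$. This sequence satisfies \eqref{eq:weak} but not \eqref{eq:strong}, so (i) fails.
\end{proof}

The lemma has a simple picture in the $(g,f)$-plane, with $x^*$ at the origin. The image of $z$ lies below the line of slope $-\lambda$ through the origin, and hence so does the chord joining it to the origin. The chord therefore reaches the height $-\epsilon$ at an abscissa of at most $\epsilon/\lambda$. It does not matter how far away the image of $z$ is, which is why $q(\lambda)=-\infty$ needs no special treatment.

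The proof of the lemma never uses that $x^*$ minimizes $f$ over $X_g$, so any $\bar x\in X_g$ and $f(\bar x)$ may replace $x^*$ and $f^*$ in it. Consequently, Theorem~\ref{thm:main} remains true when $f^*=\inf_{X_g}f$ is finite but unattained: given $d^*<c<f^*$, apply the lemma with $\epsilon=f(\bar x)-c$. Convexity, however, cannot be dropped. For $X=[0,\infty)$, $g(x)=x$ and $f(x)=-x^2$, statement (i) holds while $d^*=-\infty$.

\section{Bounds on super-optimality and rates of convergence}\label{sec:rates}

Lemma~\ref{lem:chord} also makes the equivalence quantitative. For $\delta>0$ and $\lambda\ge0$, define
\[
\sigma(\delta):=\sup\{f^*-f(x):x\in X,\ g(x)\le g^*+\delta\},\qquad \gamma(\lambda):=f^*-q(\lambda).
\]
Thus $\sigma(\delta)$ is the worst super-optimality at inner accuracy $\delta$, and $\gamma(\lambda)$ is the gap left by the multiplier $\lambda$. Both lie in $[0,\infty]$. Since $g\ge g^*$, the function $\gamma$ is nonincreasing, with limit $f^*-d^*$ as $\lambda\to\infty$.

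\begin{proposition}\label{prop:bounds}
For all $\delta>0$ and $\lambda\ge0$,
\begin{equation}\label{eq:bounds}
\min\{\gamma(\lambda),\lambda\delta\}\ \le\ \sigma(\delta)\ \le\ \gamma(\lambda)+\lambda\delta.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
If $x\in X$ and $g(x)\le g^*+\delta$, then $q(\lambda)\le f(x)+\lambda\delta$, which gives the upper bound. If $0<\epsilon<\min\{\gamma(\lambda),\lambda\delta\}$, then Lemma~\ref{lem:chord} gives $x\in X$ with $g(x)\le g^*+\delta$ and $f^*-f(x)\ge\epsilon$, so $\sigma(\delta)\ge\epsilon$. Together with $\sigma(\delta)\ge0$, this gives the lower bound.
\end{proof}

We first recover \cite[Lemma~1]{GHKS}, which that paper also uses to establish its sufficient conditions for strong duality.

\begin{corollary}\label{cor:sequence}
Some sequence $\{x_t\}_{t\ge1}\subset X$ has $g(x_t)\to g^*$ and $f(x_t)\to d^*$.
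\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:sequence}]
Letting $\lambda\to\infty$ in the lower bound of \eqref{eq:bounds} gives $\sigma(1/t)\ge f^*-d^*$. So we can choose $x_t\in X$ with $g(x_t)\le g^*+1/t$ and $f(x_t)\le\max\{d^*+1/t,-t\}$. Then $\limsup_{t\to\infty}f(x_t)\le d^*$, and \eqref{eq:liminf} completes the proof.
\end{proof}

Next we match primal and dual rates. Part (a) below is the familiar calmness criterion for exact penalties; see, e.g., \cite{Dolgopolik16}. For $\alpha=1/\rho$, the exponent $1/(\rho-1)$ in part (b) is the one found in \cite[Theorem~4]{SSJ} for the outer error under a $\rho$-H\"olderian error bound.

\begin{corollary}\label{cor:rates}
As $\delta\downarrow0$ and $\lambda\to\infty$, the following hold.
\begin{enumerate}
\item[\rm(a)] $\sigma(\delta)=O(\delta)$ if and only if $q(\lambda^*)=f^*$ for some $\lambda^*\ge0$.
\item[\rm(b)] For $\alpha\in(0,1)$, $\sigma(\delta)=O(\delta^\alpha)$ if and only if $\gamma(\lambda)=O(\lambda^{-\alpha/(1-\alpha)})$.
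\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The ``if'' parts follow from the upper bound in \eqref{eq:bounds}, with $\lambda=\lambda^*$ in (a) and $\lambda=\delta^{\alpha-1}$ in (b).

Conversely, suppose that $\sigma(\delta)\le C\delta^\alpha$ for all small $\delta$, where $C>0$ and $\alpha\in(0,1]$. For such $\delta$ and $\lambda=2C\delta^{\alpha-1}$, we have $\lambda\delta>\sigma(\delta)$. The lower bound in \eqref{eq:bounds} therefore forces $\gamma(\lambda)\le C\delta^\alpha$. If $\alpha=1$, letting $\delta\downarrow0$ gives $\gamma(2C)=0$. If $\alpha<1$, solving for $\delta$ gives $\gamma(\lambda)\le C(2C/\lambda)^{\alpha/(1-\alpha)}$ for all large $\lambda$.
\end{proof}

\section{Conclusion}

The equivalence in \cite{GHKS} between strong duality and convergence of objective values follows from one convex combination (Lemma~\ref{lem:chord}). Choosing its weight from the outer objective treats finite and infinite gaps together and requires no topology on $X$. The same lemma gives the bounds \eqref{eq:bounds}, which convert a guarantee on $g(x_t)-g^*$ into a guarantee on $f^*-f(x_t)$ whenever the decay of $f^*-q(\lambda)$ is known.

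\begin{thebibliography}{9}

\bibitem{Dolgopolik16}
M.~V. Dolgopolik.
A unifying theory of exactness of linear penalty functions.
\emph{Optimization}, 65(6):1167--1202, 2016. arXiv:1802.00404.

\bibitem{Dolgopolik25}
M.~V. Dolgopolik.
Exact penalty functions and global saddle points of augmented Lagrangians for well-posed constrained optimization problems.
arXiv:2508.16462, 2025.

\bibitem{EF}
R.~Estrin and M.~P. Friedlander.
A perturbation view of level-set methods for convex optimization.
arXiv:2001.06511, 2020.

\bibitem{FT}
M.~P. Friedlander and P.~Tseng.
Exact regularization of convex programs.
\emph{SIAM Journal on Optimization}, 18(4):1326--1350, 2008.

\bibitem{GHKS}
K.-H. Giang-Tran, N.~Ho-Nguyen, F.~K{\i}l{\i}n\c{c}-Karzan, and L.~Shen.
Convergence, duality and well-posedness in convex bilevel optimization.
arXiv:2509.18304, 2025.

\bibitem{Rockafellar}
R.~T. Rockafellar.
\emph{Conjugate Duality and Optimization}.
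SIAM, 1974.

\bibitem{RHY}
A.~M. Rubinov, X.~X. Huang, and X.~Q. Yang.
The zero duality gap property and lower semicontinuity of the perturbation function.
\emph{Mathematics of Operations Research}, 27(4):775--791, 2002.

\bibitem{SSJ}
W.~Song, X.~Shi, and R.~Jiang.
Sharp regularization bounds for simple bilevel optimization: a value function approach.
arXiv:2612.28016, 2026.

\end{thebibliography}

\end{document}
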